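# Ladder Language Modeling: Sublinear Prefill and Near-Linear Decoding Without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Express approximates one causal attention head to error $1/s$ with a cache of size $\tilde O(s)$. Its guarantee stops at the first layer, and every token pays for the whole cache. We introduce Ladder, which removes both restrictions for every numerically stable transformer, smooth or not. Ladder approximates the final logits to error $1/s$ with a cache of size $\tilde O(s)$. It builds this cache for all layers in $\tilde O(s^2)$ total time, reading only $\tilde O(s^2)$ tokens of the prompt. It generates $T$ tokens whose joint law is within total variation $\delta$ of the exact model's in $\tilde O(T/\delta^2)$ expected time and $\tilde O(\sqrt T/\delta)$ memory, even against an adaptive user. These exponents of $s$ and $T$ are optimal. A variant reproduces the exact decoder's $n$-token transcript on the same random seed in $\tilde O(n^{3/2})$ expected time. All bounds are polynomial in the model size and in a condition number.

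## 1 Introduction

A transformer [20] spends quadratic time and linear memory on a sequence of $n$ tokens. Thinning reduces both costs with guarantees that hold in any dimension [2, 11, 14]. In particular, the Express procedure of Gong, Carrell, Dwivedi, and Mackey [7] maintains $O(s)$ weighted key-value pairs, approximates causal attention to error $\tilde O(1/s)$, and spends only $\tilde O(s^2)$ time on compression.

Two obstacles separate this result from a guarantee for a language model. The first is noted in [7]: the theory assumes that a head receives the inputs it would receive under exact attention. That fails after one approximate layer, and it fails during decoding, when future inputs depend on the cache. Chen et al. [3] also pose adaptive inputs as an open problem.

The second obstacle is time. Although compression is cheap, querying the cache costs $\Theta(ns)$. Keeping the law of $n$ generated tokens close to that of the exact model calls for $s\approx\sqrt n$, and hence $n^{3/2}$ time.

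**Our contributions** We show that almost no token needs an accurate forward pass. Our procedure, Ladder, defines a hierarchy of approximations to the entire network and evaluates the accurate ones only at rare positions. Suppressing polynomial factors in the model size and condition number, we prove the following.

1. *Sublinear prefill*: Ladder attains final-logit error $1/s$ with $\tilde O(s)$ memory and $\tilde O(s^2)$ total time. The dependence on the prompt length is polylogarithmic.
2. *Near-linear decoding*: Ladder generates $T$ tokens within any constant total variation distance of the exact model in $\tilde O(T)$ expected time and, simultaneously, $\tilde O(\sqrt T)$ memory.
3. *Same-seed decoding*: With high probability, Ladder outputs the very tokens that exact attention would output, in $\tilde O(n^{3/2})$ expected time.
4. *Optimality*: The exponents in the first two results cannot be improved. Moreover, one ReLU layer already rules out fast sampling without a cache.

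**Paper organization** Sec. 2 defines the model and our stability assumption. Sec. 3 presents Ladder and its guarantees and compares them with earlier work. Sec. 4 gives lower bounds, and Sec. 5 discusses limitations. Proofs are in the appendices.

**Notation** We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for the Euclidean norm. In formal statements, $\tilde O$ hides only a fixed power of $\log(2nsKLH/\delta)$, with parameters defined below. This power does not depend on the depth. We count real arithmetic operations, including elementary functions and random draws, and measure cache size in real numbers.

## 2 Background on Transformers and Sampling

### 2.1 Causal transformers

Fix a countable input alphabet $\mathcal X$ and a finite output alphabet $\mathcal Y\subseteq\mathcal X$ with $|\mathcal Y|\ge2$. A transformer with $L$ layers and $H$ heads per layer embeds token $x_j$ as $h_j^0=\mathrm{Emb}(j,x_j)$. Each head in layer $\ell$ computes vectors $(q_j,k_j,v_j)=\mathrm{QKV}(j,h_j^{\ell-1})$ in $\mathbb R^d$ and outputs

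$$o_j=\mathrm{Attention}\big(q_j,(k_i,v_i)_{i\le j}\big)=\frac{\sum_{i\le j}e^{\langle q_j,k_i\rangle}v_i}{\sum_{i\le j}e^{\langle q_j,k_i\rangle}}.$$

The usual factor $1/\sqrt d$ is absorbed into the queries and keys. A map $\mathrm{Block}$ computes $h_j^\ell$ from $j$, $h_j^{\ell-1}$, and the $H$ head outputs. The logits are $z_j=\mathrm{Out}(j,h_j^L)\in\mathbb R^{\mathcal Y}$, and the next token has law $\mathrm{softmax}(z_j)$.

The *tokenwise maps* Emb, QKV, Block, and Out are arbitrary measurable maps and may differ across heads and layers. Their dependence on $j$ accommodates rotary and other positional encodings. Let $F\ge LHd+|\mathcal Y|$ bound their total cost at one position.

### 2.2 Numerical stability

Approximating attention is useful only if small attention errors have small consequences. An *$\eta$-perturbed pass* adds an arbitrary vector of norm at most $\eta$ to every head output at every position, and computes all subsequent quantities from the perturbed ones.

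**Definition 1 (Regular sequence).** Let $A,R,\rho\ge1$. A token sequence is *$(A,R,\rho)$-regular* if the following hold.

1. In the exact pass, every head satisfies, for every $j$,
$$\|q_j\|,\|k_j\|\le R,\qquad \|v_j\|\le1,\qquad \frac{\exp\big((\|q_j\|^2+\max_{i\le j}\|k_i\|^2)/2\big)}{\frac1j\sum_{i\le j}e^{\langle q_j,k_i\rangle}}\le\rho .$$
2. For every $\eta\le 1/(AR)$, every $\eta$-perturbed pass changes each query, key, value, and individual logit by at most $A\eta$.

We fix $(A,R,\rho)$ throughout and call $K=AR\rho$ the *condition number*.

The ratio in the first condition is the data-dependent prefactor of [7, Thm. 3], with the value scale removed. The second condition concerns only the end-to-end sensitivity of the network around its exact pass and requires no differentiability. The next result, proved in App. A, shows that it covers ReLU networks.

**Proposition 1 (Lipschitz networks are regular).** Suppose QKV always returns queries and keys of norm at most $R$ and values of norm at most $1$. Suppose QKV, Block, and Out are $\Lambda$-Lipschitz with $\Lambda\ge1$, where a tuple of vectors is measured by its largest norm. Then every sequence is $((3R\Lambda^2)^L,R,e^{2R^2})$-regular.

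In particular, $K=n^{o(1)}$ whenever $R^2+L\log(3R\Lambda^2)=o(\log n)$.

### 2.3 Stratified sampling

We use a version of the Subsample routine of Express. A *rate-$N$ sampler* partitions the positive integers into strata. Positions below $2N$ are singletons. For each integer $c\ge1$, the interval $[2^cN,2^{c+1}N)$ is cut into $N$ strata of length $2^c$. The sampler independently selects one uniform position $i$ from each stratum and gives it weight $\mathrm{wt}(i)$ equal to the stratum's length. It selects at most

$$\min\{n,\;N(2+\log_2n)\}\tag{1}$$

positions from $[n]$, and it does so without looking at any token.

## 3 Ladder Language Modeling

### 3.1 Ladder

Express inspects only $\tilde O(s^2)$ keys. In a deep network, however, computing each of them to accuracy $1/s$ costs $\tilde O(s)$ in the layers below, for a total of $\tilde O(s^3)$.

Ladder instead defines forward passes at *levels* $m=0,\dots,M$, where $s=2^M$. Level $m$ has accuracy $2^{-m}$ and costs about $2^m$ per token. Keys at levels $a$ and $a-1$ differ by $O(2^{-a})$, so the average effect of this correction can be estimated to accuracy $1/s$ from about $s^24^{-a}$ positions. Computing those corrections costs about $s^22^{-a}$, which sums to $O(s^2)$. To repeat this argument in the next layer, the corrections must also be stored in a form that is cheap to query. We achieve this with a second hierarchy, of random Fourier features [16].

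**Parameters** Ladder takes $s$, $K$, a length bound $n$, a failure probability $\delta\in(0,1)$, and a cutoff $M_0$, which equals $M$ by default. Set

$$\kappa=\lceil\log_2K\rceil,\qquad \gamma=10^6K(M+\kappa+1),\qquad J=2\big\lceil 8\ln\big(nLH(M+1)/\delta\big)\big\rceil+1.$$

Let $B_m=m+\kappa$ for $m\le M_0$ and $B_m=0$ for $m>M_0$. We have not optimized constants.

**The passes** We define all passes at all positions by induction on the layer. The algorithm will evaluate very few of these quantities. Every pass starts from the exact embeddings and uses the exact tokenwise maps.

Fix a head whose level-$a$ inputs $(q_i^a,k_i^a,v_i^a)$ have been defined for all $a$ and $i$. Put $u_i^a=e^{\|k_i^a\|^2/2}(1,v_i^a)\in\mathbb R^{d+1}$. For a query $q$ and frequency $\omega\in\mathbb R^d$, define the correction

$$\Phi_i^a(\omega)=\cos\langle\omega,q-k_i^a\rangle\,u_i^a-\cos\langle\omega,q-k_i^{a-1}\rangle\,u_i^{a-1},$$

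with the second term omitted when $a=0$. Its mean over $\omega\sim\mathcal N(0,I_d)$ can be computed in $O(d)$ time, since $\mathbb E\cos\langle\omega,q-k\rangle=e^{-\|q-k\|^2/2}$.

To define the level-$m$ output, draw independent standard Gaussian frequencies $\omega_1,\dots,\omega_{2^{B_m}}$ and set

$$\bar\Phi_i^{a,b}=\begin{cases}0&b=-1,\\ 2^{-b}\sum_{l\le2^b}\Phi_i^a(\omega_l)&0\le b<B_m,\\ \mathbb E_\omega\Phi_i^a(\omega)&b=B_m,\end{cases}\qquad D_i^{a,b}=\bar\Phi_i^{a,b}-\bar\Phi_i^{a,b-1}.$$

Telescoping over $b$ and then $a$ gives, for every choice of frequencies,

$$S_j(q):=\sum_{a=0}^m\sum_{b=0}^{B_m}\frac1j\sum_{i\le j}D_i^{a,b}=\frac{e^{-\|q\|^2/2}}{j}\sum_{i\le j}e^{\langle q,k_i^m\rangle}(1,v_i^m).\tag{2}$$

Thus $S_j(q)$ holds the attention denominator and numerator, up to a common factor. For each pair $(a,b)$, let $I_{a,b}$ be the selections of an independent sampler of rate

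$$N_{m,a,b}=\lceil\gamma^2\,4^{m-a}\,2^{-b}\rceil .$$

We say this sampler has *index* $(m,a,b)$. Our estimate of (2) is

$$\hat S_j(q)=\sum_{a=0}^m\sum_{b=0}^{B_m}\frac1j\sum_{i\in I_{a,b}\cap[j]}\mathrm{wt}(i)\,D_i^{a,b},\tag{3}$$

where each term uses the weights of its own sampler.

Take the coordinatewise median of $J$ independent copies of $\hat S_j(q_j^m)$. The level-$m$ output $\hat o_j^m$ is the last $d$ coordinates of this median divided by the first, or $0$ if the first is not positive. Frequencies and samplers are independent across layers, heads, levels, and copies. We write $\hat z_j^m$ for the logits of the level-$m$ pass.

**The cache** Each sampler owns an *accumulator*. If $b=B_m$, the accumulator lists the weight and the level-$a$ and level-$(a-1)$ key-value pairs of each selected position. If $b<B_m$, it stores, for each $l\le2^b$, the $2\times(d+1)$ matrix

$$\sum_{i\in I_{a,b}\cap[j]}\mathrm{wt}(i)\Big(\varphi_l(k_i^a)(u_i^a)^\top-\varphi_l(k_i^{a-1})(u_i^{a-1})^\top\Big),\qquad \varphi_l(k)=\begin{pmatrix}\cos\langle\omega_l,k\rangle\\ \sin\langle\omega_l,k\rangle\end{pmatrix}.$$

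Because $\varphi_l(q)^\top\varphi_l(k)=\cos\langle\omega_l,q-k\rangle$, the accumulators determine (3) for every $q$.

> **Algorithm 1: Ladder**
>
> **update**$(j)$, called in order at each position that some sampler selects. All other positions are skipped.
> 1. Let $\mu(j)$ be the largest $a$ for which a sampler of some index $(m,a,b)$ selects $j$.
> 2. For $\ell=1,\dots,L$:
>    - Compute the layer-$\ell$ queries, keys, and values of position $j$ at levels $0,\dots,\mu(j)$.
>    - Add position $j$ to the accumulator of every layer-$\ell$ sampler that selects it.
>    - Compute the head outputs and apply Block at levels $0,\dots,\mu(j)$.
>
> **logits**$(m)$, called at the current position $j$ after any update there.
> 1. Run $x_j$ through all layers using the level-$m$ accumulators and return $\hat z_j^m$.

Our first theorem, proved in App. B, bounds the resources of Ladder on every input and for every outcome of its random choices.

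**Theorem 1 (Ladder memory and runtime).** Consider a sequence of at most $n$ tokens.

(a) With the default cutoff, the cache has size $\tilde O(LHdKs)$. All updates together read $\tilde O(LHK^2s^2)$ tokens and take $\tilde O(LHFK^3s^2)$ time. A call to logits$(m)$ takes $\tilde O(FK2^m)$ time.

(b) Suppose $s\ge\sqrt n$ and $M_0$ is the largest integer with $4^{M_0}\le s\sqrt n$. Then all updates together take $\tilde O(LHFK^2s\sqrt n)$ time. A call to logits$(m)$ takes $\tilde O(FK2^m)$ time if $m\le M_0$ and $\tilde O(Fn)$ time otherwise.

Our second theorem, proved in App. C, controls the error of the whole network.

**Theorem 2 (Quality of Ladder).** Fix any cutoff and any regular sequence of at most $n$ tokens. With probability at least $1-\delta$,

$$\|\hat z_j^m-z_j\|_\infty\le2^{-m}\qquad\text{for all positions }j\text{ and all }m\le M.$$

**Corollary 1 (Sublinear prefill).** The final logits of a regular length-$n$ prompt can be computed to error $1/s$, with probability at least $1-\delta$, in time $\tilde O(LHFK^3\,s\min\{s,\sqrt n\})$.

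Thus the three rates that Express attains for one head (error $1/s$, memory $s$, and compression time $s^2$) hold for the entire network, and the separate $ns$ query cost disappears. Even error $1/n$, the scale of a single token's contribution to an average, costs only $\tilde O(n^{3/2})$.

The telescoping in (3) is an instance of multilevel and multi-index Monte Carlo [6, 8, 10], which has also been applied to mean-field particle systems [19]. Combining a linear sketch with a subset that handles the residual kernel appears in [3], and random-feature attention is analyzed through control variates in [22].

For sublinear evaluation, Levin and Chandrasekaran [13] obtain error $1/s$ in $O(s^4)$ time by running a measure-theoretic transformer on $O(s^2)$ sampled tokens. Multilevel estimators for repeatedly nested expectations [18] approach cost $s^2$, but pay it again for every output. For the same cost, Ladder builds a reusable cache whose query time is linear in the inverse error. That property is what makes fast decoding possible.

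### 3.2 Ladder decoding

If $g\in\mathbb R^{\mathcal Y}$ has independent standard Gumbel entries, then $\arg\max(z+g)$ has law $\mathrm{softmax}(z)$. Let $\mathrm{gap}(y)$ be the largest entry of a vector $y$ minus its second largest. Approximate logits identify the winner whenever their error is small compared with the gap.

> **Algorithm 2: Ladder decoding at position $j$**
> 1. Draw a fresh Gumbel vector $g$.
> 2. For $m=0,\dots,M$, compute $\hat z_j^m$. If $\mathrm{gap}(\hat z_j^m+g)>4\cdot2^{-m}$ or $m=M$, return $\arg\max(\hat z_j^m+g)$.

Refining a computation until a random decision is settled is classical [5], and Chen and Ghahramani [4] use it with Gumbel noise and subsampling. Its cost depends sharply on the approximation rate. Level $m$ is reached with probability $O(2^{-m})$. At the subsampling cost $4^m$, the expected work is of order $s$. At the cost $2^m$ of Thm. 1, it is of order $\log s$.

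We analyze decoding in an interactive *session*. After supplying a first token, a user repeatedly appends a token, requests one from the model, or stops. The user may be randomized and may depend arbitrarily on the transcript so far, but does not see the cache. A session has at most $n$ tokens, of which at most $T$ are generated. Let $\beta$ be the probability that the transcript is irregular when the user interacts with the *exact* model. Under Prop. 1, $\beta=0$. Our main result is proved in App. D.

**Theorem 3 (Near-linear decoding).** Run Algs. 1 and 2 with failure probability $\delta/2$ and with $s$ the least power of two at least $\sqrt T/\delta$. For every user, the law of the full transcript is within total variation $\delta+\beta$ of its law under the exact model. The expected total time, including prefill, and the cache size are respectively

$$\tilde O\big(LHFK^3\,T/\delta^2\big)\qquad\text{and}\qquad\tilde O\big(LHdK\sqrt T/\delta\big).$$

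Skipped user tokens are never read. If the interface requires handling every token, the time increases by $O(n)$.

One may want more than closeness in law. Call $(g_j)_{j\ge1}$ the *seed*, and let the *reference decoder* output $\arg\max(z_j+g_j)$ using exact attention. The next result is proved in App. E.

**Theorem 4 (Same-seed decoding).** There is a decoder that, given the same seed and the same user randomness, produces the reference decoder's transcript with probability at least $1-\delta-\beta$. Its expected time over a random seed is $\tilde O(LHFK^2n^{3/2})$.

The table compares these results for $T=\Theta(n)$, omitting logarithmic and model-dependent factors. The middle row extrapolates the single-head rate of [7], which does not itself claim end-to-end guarantees.

| Method | Prefill to error $1/s$ | Decoding time | Decoding memory | Same-seed time |
|---|---|---|---|---|
| Exact attention | $n^2$ | $n^2$ | $n$ | $n^2$ |
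| Express in every head | $ns$ | $n^{3/2}$ | $\sqrt n$ | $n^2$ |
| Ladder | $s\min\{s,\sqrt n\}$ | $n$ | $\sqrt n$ | $n^{3/2}$ |

Polynomial and low-rank methods [1, 17] achieve high accuracy in near-linear time, but only for slowly growing $d$. When $d=\log^an$ with $a>2$, Chen et al. [3] show that streaming attention with error $1/s$ needs memory $s^{1-1/a-o(1)}$. In high dimension, then, shrinking a cache that every token reads in full cannot give near-linear time at this accuracy. Ladder avoids the obstruction because a typical token reads almost none of its cache. Verification against an uncompressed cache [21] restores exact outputs, but retains that cache and the attention computed over it.

## 4 Lower Bounds

Our last result, proved in App. F, holds already for one layer and one head.

**Theorem 5 (Limits on reads and memory).**

(a) There is a ReLU transformer with $d=K=1$ such that the following holds for all $s\ge200$ and $n\ge s^2$. An algorithm that estimates the final logits of every length-$n$ prompt to error $1/s$ with probability $2/3$ must read $\Omega(s^2)$ tokens in expectation on some prompt.

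(b) For the same transformer, $s$, and $n$, an algorithm without preprocessing that samples the next token within total variation $1/s$ on every prompt must read $\Omega(s)$ tokens in expectation on some prompt.

(c) For every integer $t\ge1$ and infinitely many $T$, there is a transformer with $K\le e$, $d=O_t(T^{1/(2t)})$, and $F=O(d)$ for which the following holds. Every one-pass decoder that is within total variation $1/4$ on all sessions with $n=3T$ must store $\Omega_t(\sqrt T)$ bits.

Part (a) shows that Cor. 1 is optimal in $s$, up to logarithms, throughout the range $s\le\sqrt n$. Part (c) rules out memory $\mathrm{poly}(F,K)\,T^{1/2-c}$ for any $c>0$. Since writing the output takes time $T$, Thm. 3 attains the optimal time and memory exponents together. The proof of (c) follows the INDEX reductions used for attention in [3, 9, 14].

Part (b) explains why non-smooth networks need a cache. For analytic functions of a mean, Bernoulli factories can sample using a constant expected number of observations [15]. With a ReLU, the same task at accuracy $T^{-1/2}$ needs $\Omega(\sqrt T)$ reads per token.

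## 5 Reflections and Conclusions

Ladder extends the guarantees of Express from one head to a complete language model and reduces the expected cost of a generated token to a polylogarithm. Both exponents in Express matter here. Query cost linear in $s$ makes adaptive refinement cheap, and construction cost quadratic in $s$ is linear in $T$ at the accuracy that decoding requires.

The results have several limitations. The condition number can be exponential in $R^2$ and in the depth, and it is large for heads that concentrate on a few tokens. Discontinuous operations such as hard expert routing are covered only on sequences whose decision margins keep $A$ small. Our constants are large, our analysis uses exact arithmetic, and we report no experiments. Finally, we do not know whether the exponent $3/2$ in Thm. 4 is optimal.

## References

[1] J. Alman and Z. Song. Fast attention requires bounded entries. *NeurIPS*, 2023.

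[2] A. M. Carrell, A. Gong, A. Shetty, R. Dwivedi, and L. Mackey. Low-rank thinning. *ICML*, 2025.

[3] J. Y. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova, and B. Prokhorov. Towards tight bounds for streaming attention. arXiv:2606.07205, 2026.

[4] Y. Chen and Z. Ghahramani. Scalable discrete sampling as a multi-armed bandit problem. *ICML*, 2016.

[5] L. Devroye. *Non-Uniform Random Variate Generation*. Springer, 1986.

[6] M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

[7] A. Gong, A. M. Carrell, R. Dwivedi, and L. Mackey. Express language modeling. arXiv:2606.10944, 2026.

[8] A.-L. Haji-Ali, F. Nobile, and R. Tempone. Multi-index Monte Carlo: when sparsity meets sampling. *Numerische Mathematik*, 2016.

[9] T. Haris and K. Onak. Compression barriers for autoregressive transformers. arXiv:2502.15955, 2025.

[10] S. Heinrich. Multilevel Monte Carlo methods. *Large-Scale Scientific Computing*, 2001.

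[11] E. Kochetkova, K. Sheth, I. Han, A. Zandieh, and M. Kapralov. Streaming attention approximation via discrepancy theory. *NeurIPS*, 2025.

[12] I. Kremer, N. Nisan, and D. Ron. On randomized one-round communication complexity. *Computational Complexity*, 1999.

[13] E. Levin and V. Chandrasekaran. Any-dimensional learning by sampling. arXiv:2607.07680, 2026.

[14] E. Liberty, A. Andoni, and E. Kleiner. Nearly optimal attention coresets. arXiv:2605.05602, 2026.

[15] Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Annals of Applied Probability*, 2005.

[16] A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.

[17] T. Schröder and L. Mackey. WildCat: Near-linear attention in theory and practice. *ICML*, 2026.

[18] Y. Syed and G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. *ICML*, 2023.

[19] L. Szpruch, S. Tan, and A. Tse. Iterative multilevel particle approximation for McKean–Vlasov SDEs. *Annals of Applied Probability*, 2019.

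[20] A. Vaswani et al. Attention is all you need. *NeurIPS*, 2017.

[21] J. Yao et al. VeriCache: Turning lossy KV cache into lossless LLM inference. arXiv:2605.17613, 2026.

[22] L. Zheng, J. Yuan, C. Wang, and L. Kong. Efficient attention via control variates. *ICLR*, 2023.

## A Proof of Prop. 1: Lipschitz networks are regular

The ratio in Def. 1 has numerator at most $e^{R^2}$ and denominator at least $e^{-R^2}$.

The derivative of softmax in direction $\Delta$ has $\ell_1$ norm $\sum_ip_i|\Delta_i-\mathbb E_p\Delta|\le\|\Delta\|_\infty$, where $p$ is the softmax distribution. If all queries, keys, and values move by at most $\epsilon$, each score moves by at most $2R\epsilon$. The attention output therefore moves by at most $(1+2R)\epsilon\le3R\epsilon$.

Let $\epsilon_\ell$ be the largest change in a layer-$\ell$ hidden state under an $\eta$-perturbed pass. Then $\epsilon_0=0$ and $\epsilon_\ell\le3R\Lambda^2\epsilon_{\ell-1}+\Lambda\eta$. Hence $\Lambda\epsilon_\ell\le(3R\Lambda^2)^\ell\eta$, which bounds the changes in all queries, keys, values, and logits. ∎

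## B Proof of Thm. 1: Ladder memory and runtime

**Faithfulness.** An insertion for a sampler of index $(m,a,b)$ uses only levels $a$ and $a-1$, even when $m$ is larger. By induction on positions, and on layers within a position, Alg. 1 makes every required insertion before the affected accumulator is read. Its results therefore equal the passes defined in Sec. 3.1. Calls to logits leave the cache unchanged.

**Counting positions.** There are at most $LHJ(M+1)^2(M+\kappa+1)=\tilde O(LH)$ samplers. Each draws its next selection when its current one is consumed. A priority queue finds the next selected position at cost $\tilde O(1)$ per selection. By (1), the number of positions with $\mu(j)\ge a$ is at most

$$n_a=\min\{n,\ \tilde O(LHK^2s^24^{-a})\}.\tag{4}$$

Taking $a=0$ bounds the number of tokens read.

**Storage and queries.** For $m\le M_0$, each matrix accumulator uses at most $2^{B_m}\le2K2^m$ frequencies. Each list has $\tilde O(1+\gamma^24^m2^{-B_m})=\tilde O(K2^m)$ entries. The level-$m$ accumulators and frequencies thus occupy $\tilde O(LHdK2^m)$ space. For $m>M_0$ there are only lists, each of length at most $n$.

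Evaluating (3) takes time linear in this storage. This proves the bounds on logits$(m)$, and summing over $m$ gives the cache size in (a). Initialization is linear in the size of the matrices and frequencies.

**Insertions.** For $m\le M_0$, an insertion costs $O(d2^b)$. A sampler of index $(m,a,b)$ therefore costs $\tilde O(d2^bN_{m,a,b})=\tilde O(dK^24^m)$ in total. For $m>M_0$ it costs $\tilde O(dn)$. Summed over samplers, these costs are $\tilde O(LHdK^2s^2)$ in (a) and $\tilde O(LHdK^2s\sqrt n)$ in (b).

**Forward passes.** In (a), the passes made during updates cost

$$\sum_{a\le M}n_a\,\tilde O(FK2^a)=\tilde O(LHFK^3s^2).$$

In (b), first take $a\le M_0$. Bounding the minimum in (4) by a geometric mean gives $n_a=\tilde O(\sqrt{nLH}\,Ks2^{-a})$, so level $a$ costs $\tilde O(\sqrt{LH}\,FK^2s\sqrt n)$. For $a>M_0$ we have $4^a>s\sqrt n$, so level $a$ costs

$$\tilde O(LHK^2s^24^{-a}\cdot Fn)=\tilde O(LHFK^2s\sqrt n).$$

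Summing over the $M+1$ levels completes the proof. ∎

## C Proof of Thm. 2: Quality of Ladder

We begin with two elementary lemmas.

**Lemma 1 (Sampler variance).** For fixed vectors $f_1,\dots,f_j$ and a rate-$N$ sampler with selections $I$, the vector $\frac1j\sum_{i\in I\cap[j]}\mathrm{wt}(i)f_i$ is unbiased for $\frac1j\sum_{i\le j}f_i$. Its mean squared error is at most $\frac1{Nj}\sum_{i\le j}\|f_i\|^2$.

*Proof.* Position $i$ is selected with probability $1/\mathrm{wt}(i)$, which gives unbiasedness. Singleton strata contribute no variance. A stratum of length $\lambda>1$ starts at a position at least $\lambda N$, so $\lambda\le j/N$ if it meets $[j]$. Its contribution to the unnormalized sum has second moment $\lambda\sum_i\|f_i\|^2$, with $i$ ranging over its positions in $[j]$. Sum over the independent strata and divide by $j^2$. ∎

**Lemma 2 (Coordinatewise median).** Suppose $J$ is odd and $J$ independent random vectors each have root mean squared distance at most $\sigma$ from $S$. Their coordinatewise median is within $8\sigma$ of $S$ with probability at least $1-e^{-J/16}$.

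*Proof.* Call a vector good if it is within $4\sigma$ of $S$. Each is good with probability at least $15/16$. By Hoeffding's inequality, at least $3J/4$ are good except with probability $e^{-2J(3/16)^2}\le e^{-J/16}$.

On that event, in each coordinate, at least $J/4$ good vectors err by at least as much as the median. Summing squares over coordinates gives $(J/4)\|\mathrm{median}-S\|^2\le16J\sigma^2$. ∎

Put $\eta_m=2^{-m}/(AR)$. Let $\mathcal E_\ell$ be the event that

$$\big\|\hat o_j^m-\mathrm{Attention}\big(q_j^m,(k_i^m,v_i^m)_{i\le j}\big)\big\|\le\eta_m\tag{5}$$

for all $j$, all $m$, and all heads in the first $\ell$ layers. The event $\mathcal E_0$ is certain.

Condition on the randomness of the first $\ell-1$ layers and suppose $\mathcal E_{\ell-1}$ holds. The inputs to layer $\ell$ are now fixed at every level and position, while that layer's frequencies and samplers retain their original law. Through layer $\ell-1$, the level-$a$ pass is an $\eta_a$-perturbed pass. Regularity therefore gives, for every head of layer $\ell$,

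$$\|q_i^a-q_i\|,\ \|k_i^a-k_i\|,\ \|v_i^a-v_i\|\le2^{-a}/R\qquad\text{for all }i,a.\tag{6}$$

Fix one such head, a position $j$, and a level $m$. Set $q=q_j^m$ and $W=\max_{i\le j}e^{\|k_i\|^2/2}$.

**Size of the corrections.** Let $i\le j$. By (6), $\big|\|k_i^a\|^2-\|k_i\|^2\big|\le3\cdot2^{-a}$ and $\|(1,v_i^a)\|\le\sqrt5$. With $u_i=e^{\|k_i\|^2/2}(1,v_i)$, it follows that

$$\|u_i^a\|\le\sqrt5e^{3/2}W\le11W,\qquad\|u_i^a-u_i\|\le\big(\sqrt5(e^{3/2}-1)+1\big)W2^{-a}\le9W2^{-a}.$$

For $a\ge1$, cosine being $1$-Lipschitz gives

$$\|\Phi_i^a(\omega)\|\le\|u_i^a-u_i^{a-1}\|+\|u_i^{a-1}\|\,\big|\langle\omega,k_i^a-k_i^{a-1}\rangle\big|.$$

The inner product has root mean square $\|k_i^a-k_i^{a-1}\|\le3\cdot2^{-a}$. Hence

$$\big(\mathbb E\|\Phi_i^a(\omega)\|^2\big)^{1/2}\le(27+33)W2^{-a}=60W2^{-a}.$$

The same bound holds for $a=0$, since $\|\Phi_i^0(\omega)\|\le11W$.

By independence of the frequencies, $\bar\Phi_i^{a,b}$ has root mean squared distance at most $60W2^{-a}2^{-b/2}$ from $\mathbb E_\omega\Phi_i^a(\omega)$ for $0\le b<B_m$. This also holds for $b=-1$ and $b=B_m$. The triangle inequality and $60(1+\sqrt2)\le150$ yield

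$$\mathbb E\|D_i^{a,b}\|^2\le150^2\,W^2\,4^{-a}\,2^{-b}.\tag{7}$$

**Error of the estimate.** Given the frequencies, (3) is unbiased for $S_j(q)$, and its samplers are independent. By (2), $S_j(q)$ does not depend on the frequencies. Apply Lem. 1 conditionally and then use (7):

$$\mathbb E\|\hat S_j(q)-S_j(q)\|^2\le\sum_{a,b}\frac{150^2W^24^{-a}2^{-b}}{N_{m,a,b}}\le\frac{150^2W^2(m+1)(B_m+1)}{\gamma^24^m}\le\Big(\frac{150W2^{-m}}{10^6K}\Big)^2.$$

By Lem. 2, except with probability $\delta/(nLH(M+1))$, the median has error at most

$$\theta=\frac{1200\,W2^{-m}}{10^6K}.$$

**Error of the ratio.** Let $Z$ be the first coordinate of $S_j(q)$. By (6), $\langle q_j^m,k_i^m\rangle\ge\langle q_j,k_i\rangle-3$ and $\|q_j^m\|^2\le\|q_j\|^2+3$. Equation (2) and Def. 1 then give

$$Z\ge e^{-9/2}W/\rho\ge W/(91\rho).$$

Since $K=AR\rho$, we obtain $\theta/Z\le0.11\,\eta_m\le1/2$. Exact attention on the level-$m$ inputs has norm at most $2$. The left side of (5) is therefore at most

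$$\frac{\theta+2\theta}{Z-\theta}\le\frac{6\theta}{Z}\le\eta_m.$$

**Conclusion.** A union bound over heads, positions, and levels gives $\mathbb P(\mathcal E_{\ell-1}\setminus\mathcal E_\ell)\le\delta/L$. Hence $\mathbb P(\mathcal E_L)\ge1-\delta$. On $\mathcal E_L$, the entire level-$m$ pass is $\eta_m$-perturbed, so its logits err by at most $A\eta_m\le2^{-m}$. ∎

## D Proof of Thm. 3: Near-linear decoding

**Lemma 3 (Gumbel gaps).** For fixed $z$ and $\epsilon\ge0$, we have $\mathbb P(\mathrm{gap}(z+g)\le\epsilon)\le\epsilon$.

*Proof.* Coordinate $y$ wins by more than $\epsilon$ with probability

$$\frac{e^{z_y-\epsilon}}{e^{z_y-\epsilon}+\sum_{y'\ne y}e^{z_{y'}}}\ge e^{-\epsilon}\,\mathrm{softmax}(z)_y.$$

These events are disjoint, and their probabilities sum to at least $e^{-\epsilon}\ge1-\epsilon$. ∎

Let $\zeta$ collect all frequencies and sampler selections. For fixed $\zeta$, each $\hat z_j^m$ is a deterministic function of $x_1,\dots,x_j$. In particular, it does not depend on which levels were requested earlier.

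**Proof of resource claims.** Condition on $\zeta$ and the past. Alg. 2 reaches level $m\ge1$ only if $\mathrm{gap}(\hat z_j^{m-1}+g)\le8\cdot2^{-m}$. By Lem. 3, this has probability at most $8\cdot2^{-m}$. The expected cost of one generated token is thus

$$\sum_{m\le M}8\cdot2^{-m}\,\tilde O(FK2^m)=\tilde O(FK).$$

Thm. 1(a) with $s<2\sqrt T/\delta$ bounds the update time and cache size.

**Proof of quality claim.** By convexity of total variation, we may fix the user's randomness and average at the end. Let $\mathsf P$ be the exact transcript law and $\mathsf Q_\zeta$ the law under Ladder given $\zeta$. Call a prefix $x_1,\dots,x_j$ *accurate* for $\zeta$ if $\|\hat z_j^m-z_j\|_\infty\le2^{-m}$ for all $m\le M$.

At an accurate prefix, $\|\hat z_j^m-\hat z_j^M\|_\infty\le2\cdot2^{-m}$. A gap above $4\cdot2^{-m}$ therefore identifies the level-$M$ winner. So at such a prefix, Alg. 2 samples exactly from $\mathrm{softmax}(\hat z_j^M)$.

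Let $\mathsf Q'_\zeta$ be the transcript law of an auxiliary decoder that uses $\mathrm{softmax}(\hat z_j^M)$ at accurate prefixes and $\mathrm{softmax}(z_j)$ elsewhere. For $p=\mathrm{softmax}(z)$, Hoeffding's lemma gives

$$\mathrm{KL}\big(p\,\|\,\mathrm{softmax}(z+\Delta)\big)=\ln\mathbb E_pe^{\Delta}-\mathbb E_p\Delta\le\|\Delta\|_\infty^2/2.$$

The user's steps contribute no divergence. The chain rule and Pinsker's inequality thus give

$$\mathrm{KL}(\mathsf P\,\|\,\mathsf Q'_\zeta)\le\frac{T}{2s^2},\qquad\mathrm{TV}(\mathsf P,\mathsf Q'_\zeta)\le\frac{\sqrt T}{2s}\le\frac\delta2.$$

Let $\mathcal B_\zeta$ be the set of transcripts with an inaccurate prefix. The laws $\mathsf Q_\zeta$ and $\mathsf Q'_\zeta$ agree on every transcript outside $\mathcal B_\zeta$, so

$$\mathrm{TV}(\mathsf P,\mathsf Q_\zeta)=\sum_x\big(\mathsf P(x)-\mathsf Q_\zeta(x)\big)_+\le\mathsf P(\mathcal B_\zeta)+\frac\delta2.$$

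The bad set is measured here under the exact law, which does not depend on $\zeta$. We may therefore apply Thm. 2 to each fixed regular transcript and exchange expectations, obtaining $\mathbb E_\zeta\mathsf P(\mathcal B_\zeta)\le\beta+\delta/2$. Convexity gives $\mathrm{TV}(\mathsf P,\mathbb E_\zeta\mathsf Q_\zeta)\le\beta+\delta$. ∎

## E Proof of Thm. 4: Same-seed decoding

Put $M_1=\lceil\log_2n\rceil$ and $M_2=\lceil\frac32\log_2n\rceil$. For each $M\in\{M_1,\dots,M_2\}$, consider an independent Ladder with $s=2^M$, the cutoff of Thm. 1(b), and failure probability $\delta/(M_2+1)$. For the analysis, draw the randomness of all of them in advance.

The decoder stores the transcript and initially maintains only Ladder $M_1$. To generate a token, it tries the levels $m=0,\dots,M$ of the current Ladder. It accepts the winner at the first level whose gap exceeds $4\cdot2^{-m}$. If every level fails, it builds Ladder $M+1$ from the transcript, makes it current, and tries again with the same Gumbel vector. If Ladder $M_2$ fails, it uses exact attention for the rest of the session.

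**Proof of quality claim.** The reference transcript is independent of the Ladders' randomness. By Thm. 2, with probability at least $1-\beta-\delta$, every level of every Ladder is accurate on all of its prefixes. An accepted winner at such a prefix is the exact winner. By induction on positions, the two transcripts coincide.

**Proof of runtime claim.** Given the past and the Ladders' randomness, all approximate logits at the current position are fixed, whether or not they have been computed. Lem. 3 applies to each of them.

Ladder $M>M_1$ is built only if the top level of Ladder $M-1$ fails at some position. By a union bound, this has probability at most $8n2^{-M}$. The same bound holds trivially for $M=M_1$. By Thm. 1(b), building and maintaining Ladder $M$ always costs at most $\tilde O(LHFK^22^M\sqrt n)$. Each of the $O(\log n)$ Ladders therefore contributes expected time $\tilde O(LHFK^2n^{3/2})$.

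Exact attention is used with probability at most $4n2^{-M_2}\le4/\sqrt n$ and costs $O(Fn^2)$.

Finally, a given token reaches level $m$ of a given Ladder with probability at most $8\cdot2^{-m}$. A level $m\le M_0$ thus has expected cost $\tilde O(FK)$. A level $m>M_0$ satisfies $4^m>2^M\sqrt n\ge n^{3/2}$, so its expected cost is $\tilde O(2^{-m}Fn)=\tilde O(Fn^{1/4})$. Summing over levels, Ladders, and tokens gives $\tilde O(FKn+Fn^{5/4})$. ∎

## F Proof of Thm. 5: Limits on reads and memory

**Proof of (a) and (b).** Take $\mathcal X=\mathcal Y=\{\pm1\}$, $q_j=k_j=0$, and $v_j=x_j$, so that $o_n$ is the empirical mean $\bar x$. Let the logits of $+1$ and $-1$ be $\mathrm{ReLU}(o_n)+\mathrm{ReLU}(-o_n)=|\bar x|$ and $0$. Every sequence is $(1,1,1)$-regular.

Set $\theta=100/s$. Under $\mathsf P_0$, tokens are independent and uniform. Under $\mathsf P_1$, first choose a uniform sign and then draw independent tokens with mean $\pm\theta$ accordingly.

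Suppose an algorithm adaptively reads $\tau$ distinct positions. Its view consists of its coins and these tokens, and has likelihood ratio

$$\tfrac12\prod_i(1+\theta x_i)+\tfrac12\prod_i(1-\theta x_i)\ge(1-\theta^2)^{\tau/2}\ge1-\theta^2\tau,$$

with products over the positions read. The first step is the inequality of arithmetic and geometric means. Total variation is the $\mathsf P_0$-expectation of the positive part of one minus this ratio. Hence

$$\mathrm{TV}(\text{view under }\mathsf P_0,\ \text{view under }\mathsf P_1)\le\theta^2\,\mathbb E_0\tau.\tag{8}$$

For (a), Chebyshev's inequality and $n\ge s^2$ place $\bar x$ within $10/s$ of its mean ($0$ or $\pm\theta$) with probability at least $0.99$. Comparing the estimated logit with $50/s$ therefore distinguishes the two laws with advantage at least $1/3-0.02>1/4$. By (8), $\mathbb E_0\tau\ge1/(4\theta^2)=\Omega(s^2)$.

For (b), the logistic function has derivative in $[1/6,1/4]$ on $[0,1]$. The exact probability of generating $+1$ is thus at most $\frac12+\frac1{4s}$ under $\mathsf P_0$ and at least $\frac12+\frac\theta6$ under $\mathsf P_1$. The algorithm's two output probabilities differ by at least

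$$\frac\theta6-\frac1{4s}-\frac2s\ge\frac\theta8.$$

By (8), $\mathbb E_0\tau\ge1/(8\theta)=\Omega(s)$.

**Proof of (c).** For an integer $p\ge2$, put $\nu=p^t$, $d=tp$, and $T=C_t\nu^2$, where $C_t$ is a fixed multiple of $2^t$ with $C_t\ge20(6e)^24^tt^{2t}$. Write $\mathbf e_1,\dots,\mathbf e_p$ for the standard basis of $\mathbb R^p$. There are three kinds of tokens, and any vector not specified is zero.

- A data token $(i,\sigma)\in[p]^t\times\{\pm1\}$ has key $k(i)=t^{-1/2}(\mathbf e_{i_1},\dots,\mathbf e_{i_t})$ and first value coordinate $\sigma$.
- A probe token $(i,b)\in[p]^t\times\{0,1\}^t$ has query $q(i,b)=t^{-1/2}(b_1\mathbf e_{i_1},\dots,b_t\mathbf e_{i_t})$.
- The output tokens are $\pm1$.

Their logits are $\ln(1\pm o/2)$, where $o$ is the first coordinate of the head output, clipped to $[-1,1]$. A generated token thus has mean $o/2$. All scores are nonnegative, so every sequence is $(1,1,e)$-regular.

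Alice holds signs $(\sigma_i)_{i\in[p]^t}$. She feeds each token $(i,\sigma_i)$ to the decoder $r=T/\nu$ times and sends its state to Bob, who holds an index $i$. For each $b$, Bob repeats the following $T/2^t$ times: append the probe $(i,b)$ and request one token. The session has $3T$ tokens.

Define $U_b=\sum_{i'}\sigma_{i'}e^{\langle q(i,b),k(i')\rangle}$. Under the exact model, a probe $(i,b)$ at position $j$ yields $o=rU_b/Z_j$, where $Z_j\le3eT$ is the attention denominator. This denominator depends on neither the signs nor the earlier answers, so Bob knows it and the answers are independent. If $y$ is the answer, then $2Z_jy/r$ is unbiased for $U_b$ and has magnitude at most $6e\nu$. Moreover,

$$\sum_{b\in\{0,1\}^t}(-1)^{t-\sum_cb_c}\,U_b=\sum_{i'}\sigma_{i'}\prod_{c=1}^t\big(e^{\mathbf 1[i'_c=i_c]/t}-1\big)=\sigma_i\,(e^{1/t}-1)^t.$$

The right side has magnitude at least $t^{-t}$. By averaging his answers for each $b$, Bob obtains an unbiased estimate of it with variance at most

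$$\frac{4^t(6e\nu)^2}{T}\le\frac{t^{-2t}}{20}.$$

By Chebyshev's inequality, the sign of this estimate equals $\sigma_i$ with probability at least $0.95$ under the exact model, and hence at least $0.7$ under the decoder.

A randomized one-way protocol that recovers any requested one of $\nu$ bits with probability at least $2/3$ must send $\Omega(\nu)$ bits, even with shared randomness [12]. The decoder's state therefore has $\Omega(\nu)=\Omega_t(\sqrt T)$ bits. ∎
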